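# Abrupt changes in heterogeneous treatment effects with a misspecified propensity score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor of treatment effects in observational data has to use a propensity score that is somewhat wrong, and this error does not average out. We ask how small a change in the conditional average treatment effect (CATE) can still be detected. Suppose that the working log-odds of treatment are within $\eta$ of the truth, the baseline outcome is an arbitrary time-varying function bounded by $B$, and the noise is $\sigma$-sub-Gaussian. Weighting and doubly robust methods need a jump of order $\eta B$. We show that the detection limit never exceeds $4\sigma\sqrt{2\eta}$, however large $B$ is, and that this constant is sharp. As $\eta\to0$, we find the limit with its constant, uniformly in $B$ and $\sigma$. It is attained by scores that amplify extreme outcomes. We also determine the exponential price in delay for going below $\eta B$, and the minimax rate of the corresponding estimation problem.

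## 1 Introduction

Consider a hospital that tracks whether a drug still works as it used to. Prescriptions are not randomised, so the analyst reweights patients by a fitted propensity score. The fit leaves a little confounding behind. When the prognosis of untreated patients drifts, the resulting bias drifts too, and it can look like a change in the drug's effect. The hospital would like to know which changes can be told apart from this bias, and how long that takes.

The usual account of such a bias is that it is the product of the errors in the propensity score and in the outcome regression. The product can be improved when these functions are smooth (e.g. Gao & Han 2020, Kennedy et al. 2024, Hou & Li 2026, Liu & Neykov 2026). Without such structure it is minimax optimal over classes of bounded outcomes (Balakrishnan et al. 2023, Jin & Syrgkanis 2024), even for a constant effect of a binary treatment (Jin et al. 2025). Recent refinements separate approximation from stochastic errors, but a product of approximation errors remains (Gu et al. 2026, Gu 2026, Hu & Simchi-Levi 2026). Jin et al. (2025) improve on the product when the *treatment* noise is non-Gaussian and independent of the covariates. We find that the size of the *outcome* noise also changes the answer.

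Our setting is that of Madrid Padilla & Yu (2022). At each time $t\in\mathbb N^*$, subject $i\in\{1,\dots,n\}$ has covariates $X_{t,i}\in[0,1]^d$, a treatment $Z_{t,i}\in\{0,1\}$ and an outcome $Y_{t,i}=Y_{t,i}(Z_{t,i})$, where
$$Y_{t,i}(z)=\mu_t(X_{t,i})+z\,\tau_t(X_{t,i})+\epsilon_{t,i}(z).\tag{1}$$
The CATE $\tau_t$ is Lipschitz, while the baseline $\mu_t$ may be rough and may differ at every time. Their detector accepts any estimate $\widehat\pi$ of the propensity score $\pi$, and pays for it with a term $\|\widehat\pi-\pi\|_\infty$ in the alarm threshold. In their proof this term is multiplied by a bound on the mean functions, and the jump has to exceed the threshold. *Is this a limit of the method or of the problem, and what is the smallest detectable jump?*

Our contributions are as follows. Firstly, we show that the limit obeys a square-root law, $4\sigma\sqrt{2\eta}$, for large baselines, and we give in closed form its crossover to the product law $4\eta B$. Secondly, we bound the minimax delay from both sides, with the exact exponential rate in $B$. Thirdly, we deduce the minimax rate for a constant effect, jointly in the sample size, the two nuisance errors and the noise level. To our knowledge, none of these was known.

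### Notation

We write $\|\cdot\|_\infty$ for the supremum norm of a vector or function, $\mathcal L(U)$ for the law of $U$, and $\mathrm{logit}\,p=\log\{p/(1-p)\}$. A variable $\epsilon$ is $\sigma$-sub-Gaussian if $Ee^{\lambda\epsilon}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. It then has mean zero and variance at most $\sigma^2$.

## 2 Problem formulation

The constants in the following assumptions are positive and known.

**Assumption 1 (Model).** The data follow (1).

**(a.)** (Dependence.) The $n$ sequences $\{(X_{t,i},Z_{t,i},\epsilon_{t,i}(0),\epsilon_{t,i}(1)),\,t\in\mathbb N^*\}$ are independent copies of a strictly stationary sequence with strong mixing coefficients $\alpha_j\le\exp(-C_\alpha j^{\gamma_\alpha})$. In the *independent case*, this sequence is i.i.d.

**(b.)** (Covariates.) The density of $X_{t,i}$ is at least $c_g\in(0,1]$ on $[0,1]^d$.

**(c.)** (Mean functions.) Each $\mu_t$ is measurable with $\|\mu_t\|_\infty\le B$, and $|\tau_t(x)-\tau_t(x')|\le L\|x-x'\|_\infty$.

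**(d.)** (Errors.) Given $X_{t,i}$, each $\epsilon_{t,i}(z)$ is $\sigma$-sub-Gaussian.

The noise law may depend on both the covariates and the arm. If a pilot estimate of $\mu_t$ is available, it can be subtracted from the outcomes, and $B$ then bounds its error.

**Assumption 2 (Causal inference).** **(a.)** $\{\epsilon_{t,i}(0),\epsilon_{t,i}(1)\}\perp Z_{t,i}\mid X_{t,i}$. **(b.)** For a given function $\widehat\pi$ with values in $[c_\pi,1-c_\pi]$, the propensity score $\pi(x)=\mathbb P(Z_{t,i}=1\mid X_{t,i}=x)$ satisfies
$$\|\mathrm{logit}\,\pi-\mathrm{logit}\,\widehat\pi\|_\infty\le\eta .$$

For small $\eta$, part **(b.)** is equivalent up to constants to a bound on $\|\widehat\pi-\pi\|_\infty$. For $\widehat\pi\equiv1/2$ it is the overlap condition, so our results include the case with no propensity model at all. All bounds below hold for every $\widehat\pi$.

**Assumption 3 (Change point scenarios).** **(a.)** (No change.) The function $\tau_t$ does not depend on $t$. **(b.)** (One change.) The function $\tau_t$ is constant in $t$ on $\{t\le\Delta\}$ and on $\{t>\Delta\}$, and $\|\tau_\Delta-\tau_{\Delta+1}\|_\infty\ge\kappa$.

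Fix an integer $\Gamma\ge2$. A stopping time $\widehat\Delta$ is *valid* if
$$\mathbb P(\widehat\Delta\le\Gamma)\le1/4\tag{2}$$
under every law with no change. This gives an average run length of at least $3\Gamma/4$, and it is through a bound of this form that Madrid Padilla & Yu (2022) control theirs. A constraint on the mean alone would be too weak here: a rule that stops at once with probability $3/4$, and otherwise never, has infinite average run length.

The *minimax delay* $D^*(\kappa,\Gamma)$ is the least $D\in\mathbb N^*$ for which some valid rule has $\mathbb P(\widehat\Delta\le\Delta+D)\ge3/4$ under every law with one change at a time $\Delta\ge D$. Ignoring the data and stopping at $\Gamma+1$ achieves $D=\lfloor\Gamma/2\rfloor+1$. We therefore define the *detection limit* as
$$\kappa^*=\inf\{\kappa>0:\ D^*(\kappa,\Gamma)=o(\Gamma)\text{ as }\Gamma\to\infty\}.$$

## 3 Online CATE change point detector with a nonlinear score

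A *score* is an odd, continuous, strictly increasing function $\psi$ of at most exponential growth. Partition $[0,1]^d$ into cubes of side $h$. For a cube $\mathcal Q$ and a group $\mathcal G$ of observations, we estimate the effect by the root of
$$S(a)=\sum_{(t,i)\in\mathcal G}1\{X_{t,i}\in\mathcal Q\}\left\{\frac{Z_{t,i}}{\widehat\pi(X_{t,i})}-\frac{1-Z_{t,i}}{1-\widehat\pi(X_{t,i})}\right\}\psi(Y_{t,i}-aZ_{t,i}),\tag{3}$$
or by zero if there is no unique root. This is an estimating equation of g-estimation type (Robins et al. 1992). We combine groups by the median device of Nemirovsky & Yudin (1983).

> **Algorithm 1.**
>
> **INPUT:** the data, $\widehat\pi$, a score $\psi$, a side $h$ with $1/h\in\mathbb N^*$, a group size $m$, $\kappa$, $\Gamma$.
>
> 1. Let $k$ be the least odd integer with $2^k\ge8\Gamma h^{-d}$, and let $w=\lceil km/n\rceil$.
> 2. For $j=1,2,\dots$, list the observations at times $(j-1)w+1,\dots,jw$ in time order. Cut the first $km$ of them into $k$ consecutive groups of size $m$.
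> 3. On each cube, let $\widehat\tau_j$ be the median of the $k$ roots of (3).
>
> **OUTPUT:** the first time $jw$ at which $\|\widehat\tau_j-\widehat\tau_1\|_\infty\ge\kappa/2$.

The linear score $\psi_0(u)=u$ gives a binned form of inverse probability weighting, whose bias is of order $\eta B$ even without noise. For example, take $\widehat\pi=1/2$, and let $(\mu_t,\mathrm{logit}\,\pi)=\pm(B,\eta)$ on two finely interleaved sets of equal volume. The bias is then $2B\tanh(\eta/2)$.

Our main choice is
$$\psi_\lambda(u)=\sinh(\lambda u)/\lambda .$$
To see why, compare the weighted means of $e^{\lambda Y}$ in the two arms. The effect multiplies their ratio by $e^{\lambda\tau}$. The propensity error changes it by a factor of at most $e^\eta$, and the noise by a factor of at most $e^{\lambda^2\sigma^2/2}$. The bias is thus at most
$$b(\lambda)=\eta/\lambda+\lambda\sigma^2/2,$$
whatever the baseline. Its minimum is $\sigma\sqrt{2\eta}$, at $\lambda_*=\sqrt{2\eta}/\sigma$.

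**Remark 1.** Assumption 2**(b.)** has the form of the marginal sensitivity model (Tan 2006). The sharp bounds in that model grow with the spread of the outcome (Dorn & Guo 2023), because the effect may vary with the confounder. Here smoothness of $\tau_t$ prevents this. The idea that extreme outcomes resist bounded selection bias appears in work on design sensitivity (Rosenbaum 2010, Howard & Pimentel 2021) and on identification at infinity (D'Haultfœuille & Maurel 2013). The former tests a sharp null hypothesis against a specified alternative. We need guarantees that are uniform over baselines and over arm-specific noise laws.

## 4 The detection limit and the detection delay

Let $\theta$ be the unique acute angle, in radians, such that
$$\frac{\theta}{\cos\theta}=\zeta,\qquad \zeta=\frac B\sigma\sqrt{\frac\eta2}.\tag{4}$$

**Theorem 1.** *Under Assumptions 1–3, there are numbers $\kappa_-\le\kappa^*\le\kappa_+$, depending only on $(\eta,B,\sigma)$, with the following properties.*

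- *If $\kappa<\kappa_-$, then $D^*(\kappa,\Gamma)>\Gamma/2$ for every $\Gamma$, even in the independent case.*
- *If $\kappa>\kappa_+$, then Algorithm 1 with suitable inputs is valid and has delay $O(\log^{1+1/\gamma_\alpha}\Gamma)$ as $\Gamma\to\infty$.*

***Case 1. (Any propensity error.)*** *For all $\eta$ and $\sigma$,*
$$\sup_{B>0}\kappa_+=\lim_{B\to\infty}\kappa_-=4\sigma\sqrt{2\eta}.$$

***Case 2. (Small propensity error.)*** *As $\eta\to0$, uniformly over all $B,\sigma>0$,*
$$\kappa_\pm=\{1+o(1)\}\,4\sigma\sqrt{2\eta}\,\sin\theta=\{1+o(1)\}\,4\eta B\,\frac{\sin2\theta}{2\theta}.\tag{5}$$

Below $\kappa_-$, no detector has a smaller worst-case delay than the rule that ignores the data. For small $\eta$, the limit has order $\min\{\eta B,\sigma\sqrt\eta\}$. The product law thus has the right order exactly when $B\sqrt\eta\lesssim\sigma$. Beyond that range it is too large by an unbounded factor. The score attaining (5) is a smoothed version of $e^{\lambda_*|u|\sin\theta}\sin(\lambda_*u\cos\theta)$, continued linearly outside $[-B,B]$.

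The lower bound turns a killed random walk into a confounded model. A spurious effect $r$ can be hidden if a population that drifts towards an absorbing boundary at speed $r$, diffuses with variance $\sigma^2$ and grows at rate $\eta$ can persist in an interval of length $B$. This explains the constants. The quantity $\sigma\sqrt{2\eta}$ is the Fisher–KPP front speed, and (4) describes a critical habitat length of the kind studied by Speirs & Gurney (2001).

We next consider the delay above the limit.

**Theorem 2.** *Let Assumptions 1–3 hold in the independent case. The upper bounds below are attained by Algorithm 1.*

***Case 1. (Exact exponent.)*** *Let $\kappa>4\sigma\sqrt{2\eta}$ and*
$$\lambda_\kappa=\frac{\kappa-\sqrt{\kappa^2-32\sigma^2\eta}}{4\sigma^2}.$$
*For each $\varepsilon>0$ there are $c,C>0$, not depending on $(B,n,\Gamma)$, such that*
$$\min\left\{\frac{c\,e^{(\lambda_\kappa-\varepsilon)B}}n,\frac\Gamma2\right\}\le D^*(\kappa,\Gamma)\le2+\frac{C\,e^{(\lambda_\kappa+\varepsilon)B}\log\Gamma}{n}.$$

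***Case 2. (Joint dependence on the parameters.)*** *Let $\eta\le1$ and*
$$16\min\{\eta B,\sigma\sqrt\eta\}\le\kappa\le\min\{L/2,(B\vee\sigma)/8\}.$$
*Put $D_0=(B+\sigma)^2L^d/(n\kappa^{d+2})$. There are $c,C>0$, depending only on $(d,c_g,c_\pi)$, such that*
$$\min\left\{cD_0\,e^{\eta B/(16\kappa)}\log\Gamma,\frac{\sqrt\Gamma}3\right\}\le D^*(\kappa,\Gamma)\le2+CD_0\,e^{16\eta B/\kappa}\log\frac{\Gamma L}\kappa .$$

When $\kappa\gtrsim\eta B$ and $B\lesssim\sigma$, Case 2 recovers, for large $\Gamma$, the order $\sigma^2\log(\Gamma)/(n\kappa^{d+2})$ of Madrid Padilla & Yu (2022). Smaller jumps cost a further factor that is exponential in $\eta B/\kappa$, and no detector avoids it.

For a direct comparison with the estimation literature, take $N$ i.i.d. observations satisfying Assumptions 1 and 2, with a constant effect $\tau\in\mathbb R$. Let $\mathcal R_N$ be the infimum of those $\rho$ for which some estimator has $\mathbb P(|\widehat\tau-\tau|>\rho)\le1/4$ under every such law.

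**Corollary 3.** *For $\eta\le1$ and $N\ge N_0$,*
$$\mathcal R_N\asymp\frac{B+\sigma}{\sqrt N}+\min\{\eta B,\sigma\sqrt\eta\}+\frac{\eta B}{\log(e+N\eta^2)},\tag{6}$$
*where $N_0$ and the implied constants depend only on $(c_g,c_\pi)$.*

For $B\lesssim\sigma$, (6) is the doubly robust rate. This agrees with the lower bounds cited in Section 1, whose classes allow noise of constant size. If instead $B\sqrt\eta/\sigma\to\infty$ and $N\eta^2\to\infty$, then $\mathcal R_N=o(\eta B)$. The doubly robust rate is then not optimal, although neither nuisance function has any structure. The gain is at most logarithmic in $N$.

## 5 Numerical illustration

The table evaluates the small-$\eta$ formula (5). No simulation is involved. Each of the two simple laws is accurate to about five per cent at its own end of the table.

| $\zeta$ | 0.27 | 0.60 | 1.11 | 2.09 | 5.06 |
|---|---|---|---|---|---|
| $\kappa^*/(4\eta B)$ | 0.95 | 0.83 | 0.64 | 0.41 | 0.19 |
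| $\kappa^*/(4\sigma\sqrt{2\eta})$ | 0.26 | 0.50 | 0.71 | 0.87 | 0.97 |

## 6 Conclusion

A misspecified propensity score does limit the changes that can be detected, but the limit is capped by the outcome noise. A large baseline cannot push it past $4\sigma\sqrt{2\eta}$. It can only lengthen the delay, and it does so exponentially. Light tails matter for this conclusion, which fails under a variance bound alone (Remark 2).

Three questions remain. We have not found the exact limit when $\eta$ is fixed and $B/\sigma$ is finite. Our matching delay bounds cover only the independent case. Finally, our scores rely on a uniform bound on the propensity error, and we do not treat errors measured in an average norm.

## A Proofs

### A.1 Additional notation

The *margin* of a score is
$$M_\psi(u,r)=\inf\{e^\omega E\psi(u+r+\epsilon_1)-E\psi(u+\epsilon_0)\},$$
where the infimum is over $|\omega|\le\eta$ and $\sigma$-sub-Gaussian $\epsilon_0,\epsilon_1$. It is nondecreasing in $r$. Let $r_+$ be the infimum of those $r>0$ for which some score has $\inf_{|u|\le B}M_\psi(u,r)>0$. To include the linear score, put $b(0)=(e^\eta-1)B$.

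An *$r$-walk* is a process
$$V_0=v_0>0,\qquad V_{j+1}=V_j-r+\xi_{j+1},$$
stopped at $T=\inf\{j:V_j\le0\}$, with two properties.

- Given the past, $\xi_{j+1}$ has a symmetric $\sigma$-sub-Gaussian law determined by $(j,V_j)$.
- The process stays in an interval $[-A,\ell]$ with $A\ge r$ and $A+\ell\le B$.

Let $K(r)$ be the supremum of $Ee^{\eta T}$ over $r$-walks, and let $r_-=\sup\{r>0:K(r)=\infty\}$, with $\sup\emptyset=0$. Switching the noise off after $J$ steps gives an $r$-walk whose stopping time is bounded and at least $T\wedge J$. By monotone convergence, walks with bounded $T$ suffice in the definition of $K(r)$.

Both $r_+$ and $r_-$ are nondecreasing in $B$ and in $\sigma$, and homogeneous of degree one in $(B,\sigma)$.

For an acute angle $\theta$, let $f_\theta(u)=e^{u\sin\theta}\sin(u\cos\theta)$ and $\ell_\theta=2\theta/\cos\theta$. Then
$$f_\theta'(u)=e^{u\sin\theta}\cos(u\cos\theta-\theta),\qquad f_\theta''(u)=e^{u\sin\theta}\sin(2\theta-u\cos\theta).$$
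Hence, on $[0,\ell_\theta]$,
$$f_\theta\ge0,\quad f_\theta''\ge0,\quad f_\theta'\ge\cos\theta,\quad f_\theta+f_\theta''=2\sin\theta\,f_\theta',\quad f_\theta''(\ell_\theta)=0.\tag{7}$$

### A.2 Proof of Theorem 1

**Step 1: The two thresholds.** Put $\kappa_\pm=4r_\pm$. Proposition 4**(a.)** gives the claim for $\kappa>\kappa_+$. If $\kappa<\kappa_-$, there is $r>\kappa/4$ with $K(r)=\infty$, and Proposition 5 gives $D^*(\kappa,\Gamma)\ge D^*(4r,\Gamma)>\Gamma/2$. In particular $\kappa_-\le\kappa^*\le\kappa_+$.

**Step 2: Case 1.** Lemma 7**(a.)** with $\lambda=\lambda_*$ and with $\lambda=0$ gives
$$r_-\le r_+\le\min\{\sigma\sqrt{2\eta},\,(e^\eta-1)B\}.\tag{8}$$
Lemma 9**(a.)** gives $\liminf_{B\to\infty}r_-\ge\sigma\sqrt{2\eta}$.

**Step 3: Case 2 for fixed $\zeta$.** Let $F_\eta(\zeta)$ be either of $r_\pm/(\sigma\sqrt{2\eta})$. By homogeneity it depends only on $(\eta,\zeta)$, so we may take $\sigma^2=2\eta$. Then (4) says that $B=\ell_\theta$. Lemmas 7**(c.)** and 9**(c.)**, with $r_-\le r_+$, show that $F_\eta(\zeta)\to F(\zeta):=\sin\theta$ as $\eta\to0$.

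**Step 4: Uniformity.** Note that $\eta B=\zeta\sigma\sqrt{2\eta}$, which also gives the second equality in (5). Monotonicity in $B$ makes $F_\eta(\zeta)$ nondecreasing, and monotonicity in $\sigma$ makes $F_\eta(\zeta)/\zeta$ nonincreasing. As $F$ is continuous and positive, $F_\eta/F\to1$ uniformly on each interval $[\zeta_0,1/\zeta_0]$. Outside this interval, (8) gives
$$F_\eta(1/\zeta_0)\le F_\eta(\zeta)\le1\quad(\zeta>1/\zeta_0),\qquad\frac{F_\eta(\zeta_0)}{\zeta_0}\le\frac{F_\eta(\zeta)}\zeta\le\frac{e^\eta-1}\eta\quad(\zeta<\zeta_0).$$
We have $F(\zeta)\to1$ as $\zeta\to\infty$, and $F(\zeta)/\zeta\to1$ as $\zeta\to0$. Letting $\eta\to0$ and then $\zeta_0\to0$ completes the proof. ∎

**Proposition 4.** ***(a.)*** *If $\kappa>4r_+$, then Algorithm 1 with suitable inputs is valid and has delay $O(\log^{1+1/\gamma_\alpha}\Gamma)$.*

***(b.)*** *In the independent case, take $\psi=\psi_\lambda$ with $\lambda\ge0$. Suppose that $b(\lambda)+\delta+Lh\le\kappa/4$ for some $\delta>0$, and that*
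$$m\ge\frac{2^9e^{4\eta+2\lambda^2\sigma^2+2\lambda\kappa}}{c_\pi^2c_g}\cdot\frac{(B+\sigma+\kappa)^2e^{\lambda B}}{\delta^2h^d}.\tag{9}$$
*Then, in a window without a change, each root of (3) is within $\kappa/4$ of the CATE on its cube with probability at least $1-2^{-8}$. Moreover, Algorithm 1 is valid and has delay at most $2\lceil km/n\rceil$.*

*Proof.* In **(a.)**, choose $\psi$, $r$ and $h$ with $\inf_{|u|\le B}M_\psi(u,r)>0$ and $r+Lh\le\kappa/4$. In **(b.)**, take $r=b(\lambda)+\delta$, so that the same conditions hold by Lemma 7**(a.)**.

**Step 1: The mean of (3).** Fix a window in which $\tau_t=\tau$, a group and a cube $\mathcal Q$. Put $a_-=\inf_{\mathcal Q}\tau-r$ and $a_+=\sup_{\mathcal Q}\tau+r$. Say that the group *fails* unless $S(a_-)>0>S(a_+)$. The function $S$ is continuous, and either constant or strictly decreasing. So a group that does not fail has a unique root, at distance less than $\kappa/4$ from $\tau(x)$ for every $x\in\mathcal Q$.

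Let $\rho_1=\pi/\widehat\pi$ and $\rho_0=(1-\pi)/(1-\widehat\pi)$. Then $\rho_1/\rho_0\in[e^{-\eta},e^\eta]$. Since $\widehat\pi\rho_1+(1-\widehat\pi)\rho_0=1$, also $\rho_0\ge e^{-\eta}$. Condition on $X_{t,i}=x\in\mathcal Q$ and write $u=\mu_t(x)$. By Assumption 2**(a.)**, the summand of $S(a_-)$ has conditional mean
$$\rho_1E\psi\{u+\tau(x)-a_-+\epsilon(1)\}-\rho_0E\psi\{u+\epsilon(0)\}\ge e^{-\eta}M_\psi(u,r).$$
As $\psi$ is odd, the summand of $S(a_+)$ has conditional mean at most $-e^{-\eta}M_\psi(-u,r)$.

**Step 2: One group.** In **(b.)**, let
$$H=\sum_{(t,i)\in\mathcal G}E\big[1\{X_{t,i}\in\mathcal Q\}\cosh\{\lambda\mu_t(X_{t,i})\}\big]\ge mc_gh^d .$$
We have $|\tau-a_\pm|\le\kappa/4$ on $\mathcal Q$, and $\cosh(\lambda u)\le e^{\lambda B}$. Lemma 7**(a.)** and **(b.)** therefore give
$$\mp ES(a_\pm)\ge\delta e^{-2\eta-\lambda\delta}H,\qquad\mathrm{Var}\,S(a_\pm)\le c_\pi^{-2}e^{2\lambda^2\sigma^2+\lambda\kappa+\lambda B}(B+\sigma+\kappa)^2H .$$
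By Chebyshev's inequality and (9), the group fails with probability at most $2^{-8}$.

In **(a.)**, the summands have uniformly bounded fourth moments. The inequality of Davydov (1968) states that $|\mathrm{Cov}(U,U')|\le C\alpha^{1/2}\|U\|_4\|U'\|_4$, where $\alpha$ is the mixing coefficient between $U$ and $U'$. It gives $\mathrm{Var}\,S(a_\pm)\le C'm$, while Step 1 gives $\mp ES(a_\pm)\ge c'm$. The failure probability is again at most $2^{-8}$ once $m$ exceeds a constant that does not depend on $\Gamma$.

**Step 3: One window.** If the median errs by at least $\kappa/4$ somewhere on $\mathcal Q$, more than half of the groups fail. Then some $\lceil k/4\rceil$ pairwise non-adjacent groups fail. Such groups are at least $\lfloor m/n\rfloor$ time points apart. Mixing coefficients are subadditive over independent sequences (Bradley 2005, Section 5), so those of the whole panel are at most $n\alpha_j$. A union bound over subsets of groups bounds the probability by
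$$2^k\{(2^{-8})^{k/4}+kn\alpha_{\lfloor m/n\rfloor}\}=2^{-k}+2^kkn\alpha_{\lfloor m/n\rfloor}.$$
The second term is absent in the independent case. Otherwise it is at most $2^{-k}$ for a suitable $m=O(k^{1/\gamma_\alpha})$. Summing over cubes,
$$\mathbb P(\|\widehat\tau_j-\tau\|_\infty\ge\kappa/4)\le2^{1-k}h^{-d}\le1/(4\Gamma).$$

**Step 4: False alarms and delay.** At most $\Gamma$ windows end by time $\Gamma$, so (2) holds. If a change occurs at $\Delta\ge2w$, then the first window precedes it and some window $j$ lies in $(\Delta,\Delta+2w]$. With probability at least $3/4$, both estimates err by less than $\kappa/4$. In that event $\|\widehat\tau_j-\widehat\tau_1\|_\infty>\kappa/2$. The delay is thus at most $2w$. ∎

**Proposition 5.** *For every $r>0$, even in the independent case, either $D^*(4r,\Gamma)>\Gamma/2$ or $D^*(4r,\Gamma)\ge K(r)/(4n)$.*

*Proof.* Take an $r$-walk with bounded $T$. Let $K=Ee^{\eta T}$ and $H=E\sum_{j<T}e^{\eta j}$, so that $e^\eta H\ge K$.

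**Step 1: A telescoping identity.** Let $(I,V,\xi)$ and $R$ be independent, with laws defined by
$$E\varphi(I,V,\xi)=H^{-1}E\sum_{j<T}e^{\eta j}\varphi(j,V_j,\xi_{j+1}),\qquad E\varphi(R)=K^{-1}E\{e^{\eta T}\varphi(V_T)\}.$$
The event $\{j<T\}$ is determined by the first $j$ steps. Hence $\xi$ is symmetric and $\sigma$-sub-Gaussian given $(I,V)$. Summing $e^{\eta(j+1)}\varphi(V_{j+1})-e^{\eta j}\varphi(V_j)$ over $j<T$ yields
$$H\{e^\eta\mathcal L(V-r+\xi)-\mathcal L(V)\}=K\mathcal L(R)-\delta_{v_0}.$$
Put $U=V-R\in(0,B]$ and $U'=U-r+\xi$. Convolving with $\mathcal L(-R)$ gives
$$H\{e^\eta\mathcal L(U')-\mathcal L(U)\}=K\,\mathcal L(R)*\mathcal L(-R)-\mathcal L(v_0-R).\tag{10}$$
The first measure on the right is symmetric about zero.

**Step 2: A hidden effect.** We build a latent type model in the sense of Lemma 8. A type consists of $(I,V,R)$ and an independent kind. The table specifies the laws of the kind, a number $u\in[-B,B]$ and the noise.

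| Kind | Probability under $\Lambda_0$ | Probability under $\Lambda_1$ | $u$ | $\epsilon(0)$ | $\epsilon(1)$ |
|---|---|---|---|---|---|
| first | $e^\eta/(1+e^\eta)$ | $1/(1+e^\eta)$ | $U-r$ | $\xi$ | $0$ |
| second | $1/(1+e^\eta)$ | $e^\eta/(1+e^\eta)$ | $-U$ | $0$ | $-\xi$ |

Thus $d\Lambda_1/d\Lambda_0=e^{\mp\eta}$. Let $P_z$ be the law of $u+zr+\epsilon(z)$ under $\Lambda_z$. Then
$$P_0=\frac{e^\eta\mathcal L(U')+\mathcal L(-U)}{1+e^\eta},\qquad P_1=\frac{\mathcal L(U)+e^\eta\mathcal L(-U')}{1+e^\eta}.$$
These laws are reflections of each other. Subtracting from (10) its own reflection shows that
$$P_0-P_1=\frac{\mathcal L(R-v_0)-\mathcal L(v_0-R)}{(1+e^\eta)H},\qquad\text{so}\qquad\mathrm{TV}(P_0,P_1)\le1/K .$$
By symmetry of the noise, $-u-zr+\epsilon(z)$ has law $P_{1-z}$ under $\Lambda_z$.

**Step 3: Two streams.** Let $D=D^*(4r,\Gamma)$ and suppose that $2D\le\Gamma$. Keep the type laws and noise laws fixed, and choose $(\mu_t,\tau_t)$ as follows.

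| | $t\le D$ | $t>D$ |
|---|---|---|
| No change | $(u,0)$ | $(-u,0)$ |
| One change | $(-u,-2r)$ | $(u,2r)$ |

Both streams have the same law of $(X,Z)$. Given $(X,Z)$ and $t\le D$, the variable $Y+Zr$ has law $P_Z$ in the first stream and $P_{1-Z}$ in the second. For $t>D$, the variable $Y-Zr$ has law $P_{1-Z}$ in the first and $P_Z$ in the second. Up to time $2D$, the streams are thus within $2nD/K$ in total variation.

Take a valid rule with delay $D$. By Lemma 8, the event $\{\widehat\Delta\le2D\}$ has probability at most $1/4$ in the first stream and at least $3/4$ in the second. Hence $D\ge K/(4n)$. Take the supremum over walks. ∎

**Remark 2.** Suppose that the errors are only centred with variance at most $\sigma^2$. The same proof then applies to walks with such symmetric increments. For any $r$, start at $v_0=r$. At the state $r$, let $\xi=\pm jr$ with probability $p=\sigma^2/(2j^2r^2)$ each, and let $\xi=0$ in all other cases. The walk returns to $r$ after $j$ steps with probability $p$. For large $j$ we have $pe^{\eta j}>1$, so $Ee^{\eta T}=\infty$. In this larger model the detection limit therefore diverges as $B\to\infty$.

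### A.3 Proof of Theorem 2

**Step 1: Case 1.** The function $b$ is strictly decreasing on $(0,\lambda_*]$, and $\lambda_\kappa<\lambda_*$ solves $b(\lambda)=\kappa/4$. For the upper bound, fix $\lambda$ strictly between $\lambda_\kappa$ and $\min\{\lambda_*,\lambda_\kappa+\varepsilon\}$. Apply Proposition 4**(b.)** with $\delta=\{\kappa/4-b(\lambda)\}/2$ and $1/h=\lceil L/\delta\rceil$. Then use $(B+\sigma+\kappa)^2e^{\lambda B}\le Ce^{(\lambda_\kappa+\varepsilon)B}$.

For the lower bound, we may assume $\varepsilon<\lambda_\kappa$. Apply Proposition 5 and Lemma 9**(b.)** with $r=\kappa/4$ and $\lambda=\lambda_\kappa-\varepsilon$. This covers large $B$. Bounded $B$ is covered by $D^*\ge1$, after decreasing $c$.

**Step 2: Case 2.** Take $\lambda=0$ if $\kappa\ge16\eta B$. Otherwise $\kappa\ge16\sigma\sqrt\eta$, and we take $\lambda=16\eta/\kappa$. In both cases
$$b(\lambda)\le\kappa/8,\qquad\lambda\sigma\le1,\qquad\lambda\kappa\le16,\qquad\lambda B\le16\eta B/\kappa.\tag{11}$$
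Proposition 4**(b.)** with $\delta=\kappa/16$ and $1/h=\lceil16L/\kappa\rceil$ gives the upper bound.

For the lower bound, apply Proposition 6 with its first value of $\mathcal I$ if $B\ge\sigma$, and with its second otherwise. In the latter case $\kappa\ge16\eta B$, so the factor $e^{\eta B/(16\kappa)}$ is bounded. ∎

**Proposition 6.** *Let $\mathcal I=448(\kappa/B)^2e^{-\eta B/(16\kappa)}$ with $\kappa\le B/8$, or let $\mathcal I=\kappa^2/(2\sigma^2)$. Then, in the independent case,*
$$D^*(\kappa,\Gamma)\ge\min\left\{\frac{\log\Gamma}{4n(2\kappa/L)^d\,\mathcal I},\frac{\sqrt\Gamma}3\right\}.$$

*Proof.* Let the CATE be zero up to the change and $s(x)=(\kappa-L\|x-x_0\|_\infty)_+$ afterwards, where $x_0$ is the centre of $[0,1]^d$.

For the first value of $\mathcal I$, use a latent type model without noise. With the densities of Lemma 10 for $s=s(x)$, let the type $(u,u')$ have density $p_z\otimes\bar q$ under $\Lambda_z^x$. The baseline is $u'$ up to the change and $u$ afterwards. For the second value, take $\pi=\widehat\pi$, uniform covariates, zero baseline and $N(0,\sigma^2)$ noise. In either case, a post-change observation has Kullback–Leibler divergence at most $(2\kappa/L)^d\mathcal I$ from a no-change observation.

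We now use the pigeonhole argument of Lai (1998). Suppose that $D=D^*(\kappa,\Gamma)\le\sqrt\Gamma/3$, so that $J=\lfloor\Gamma/D\rfloor-1\ge\sqrt\Gamma$. Take a valid rule with delay $D$, and transfer its guarantees by Lemma 8. For some $j\in\{1,\dots,J\}$, the event $\{jD<\widehat\Delta\le(j+1)D\}$ has no-change probability at most $1/(4J)$. With a change at $\Delta=jD$, the law up to time $jD$ is unaltered, so this event has probability at least $3/4-1/4$. The data processing inequality gives
$$nD(2\kappa/L)^d\,\mathcal I\ge\tfrac12\log(4J)-\log2\ge\tfrac14\log\Gamma .\qquad∎$$

### A.4 Proof of Corollary 3

Write $\ell_N=\log(e+N\eta^2)$.

**Step 1: Upper bound.** Use Proposition 4**(b.)** with $L=0$, $h=1$, $m=N$ and $\delta=\kappa/16$. By (11), we have $\mathcal R_N\le\kappa/4$ whenever $\kappa\ge16\min\{\eta B,\sigma\sqrt\eta\}$ and
$$N\ge C\kappa^{-2}(B+\sigma+\kappa)^2e^{16y},\qquad y=\eta B/\kappa.\tag{12}$$
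Let $\kappa$ be $C_1\ge16$ times the right-hand side of (6).

If $y\le1$, the right-hand side of (12) is at most $Ce^{16}(1+\sqrt N/C_1)^2$. This is at most $N$ for large $C_1$ and $N_0$.

If $y>1$, then $\kappa\le B$, $\sigma\le B$ and $1<y\le\ell_N/C_1$. For large $C_1$, the right-hand side of (12) is then at most
$$9C\eta^{-2}y^2e^{16y}\le9C\eta^{-2}e^{18\ell_N/C_1}\le\eta^{-2}(e^{\ell_N}-e)=N .$$

**Step 2: Lower bound.** Suppose that two latent type models have effects differing by $s$, and $N$-sample laws at total variation distance less than $1/2$. Then Lemma 8 gives $\mathcal R_N\ge s/2$.

If $K(r)=\infty$, the two pre-change models in the proof of Proposition 5 have effects $0$ and $-2r$ and can be made arbitrarily close. So $\mathcal R_N\ge r_-$. By (5), $r_-\gtrsim\min\{\eta B,\sigma\sqrt\eta\}$ for $\eta$ up to an absolute constant $\eta_0$. For $\eta\in(\eta_0,1]$, restrict to the submodel with $\eta_0$.

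Next, the two models built from Lemma 10 in the proof of Proposition 6, with $s\equiv\kappa$, have $N$-sample divergence at most $448N(\kappa/B)^2e^{-\eta B/(16\kappa)}$. For $c\le1/16$, this is at most $448c^2$ both at $\kappa=cB/\sqrt N$ and at $\kappa=c\eta B/\ell_N$. Pinsker's inequality with small $c$ gives these two terms. A Gaussian shift gives $\sigma/\sqrt N$. ∎

## B Technical details

**Lemma 7.** *Let $|u|\le B$ and $\lambda\ge0$.*

***(a.)*** *For $\delta>0$, we have $M_{\psi_\lambda}\{u,b(\lambda)+\delta\}\ge\delta e^{-\eta-\lambda\delta}\cosh(\lambda u)$.*

***(b.)*** *If $|s|\le\kappa/4$ and $\epsilon$ is $\sigma$-sub-Gaussian, then*
$$E\psi_\lambda^2(u+s+\epsilon)\le e^{2\lambda^2\sigma^2+\lambda\kappa}(B+\sigma+\kappa)^2\cosh^2(\lambda u).$$

***(c.)*** *Fix an acute angle $\theta$ and $s>\sin\theta$. If $\sigma^2=2\eta$ and $B=\ell_\theta$, then $r_+\le2\eta s$ for all small $\eta$.*

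*Proof.* **(a.)** Let $r=b(\lambda)+\delta$. For $\lambda=0$,
$$e^\omega(u+r)-u=e^\omega\{r+(1-e^{-\omega})u\}\ge e^{-\eta}\delta .$$
For $\lambda>0$, the bounds $1\le Ee^{\pm\lambda\epsilon_z}\le e^{\lambda^2\sigma^2/2}$ give
$$2\lambda M_{\psi_\lambda}(u,r)\ge e^{\lambda u}\big(e^{\lambda r-\eta}-e^{\lambda^2\sigma^2/2}\big)+e^{-\lambda u}\big(1-e^{\eta-\lambda r+\lambda^2\sigma^2/2}\big).$$
Each bracket is at least $1-e^{-\lambda\delta}\ge\lambda\delta e^{-\lambda\delta}$.

**(b.)** The case $\lambda=0$ is immediate. Otherwise let $v=u+s$. From $2\sinh^2y=\cosh2y-1$ and $e^y-1\le ye^y$, we get
$$E\sinh^2\{\lambda(v+\epsilon)\}\le e^{2\lambda^2\sigma^2}\{\sinh^2(\lambda v)+\lambda^2\sigma^2\}.$$
Now use $|\sinh(\lambda v)|\le\lambda|v|\cosh(\lambda v)\le\lambda|v|e^{\lambda|s|}\cosh(\lambda u)$.

**(c.)** Choose an acute $\theta'>\theta$ with $\sin\theta'<s$, so that $\ell_{\theta'}>B$. Continue $f_{\theta'}$ beyond $\ell_{\theta'}$ by its tangent line, and extend it from the positive half-line to an odd function $\widetilde f$. By (7), $\widetilde f'$ is bounded, Lipschitz and at least $\cos\theta'$. Also $|\widetilde f|+|\widetilde f''|=2\sin\theta'\,\widetilde f'$ almost everywhere on $[-\ell_{\theta'},\ell_{\theta'}]$.

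Let $\psi$ be the convolution of $\widetilde f$ with a smooth even probability density supported within $\ell_{\theta'}-B$ of zero. Then $\psi$ is a score that does not depend on $\eta$, and its first three derivatives are bounded. By the triangle inequality,
$$|\psi|+|\psi''|\le2\sin\theta'\,\psi'\quad\text{and}\quad\psi'\ge\cos\theta'\quad\text{on }[-B,B].$$
We have $E\epsilon_z=0$, $E\epsilon_z^2\in[0,2\eta]$ and $E|\epsilon_z|^3=O(\eta^{3/2})$. Taylor expansion gives, uniformly over $|u|\le B$, $|\omega|\le\eta$ and the noise laws,
$$\begin{aligned}e^\omega E\psi(u+2\eta s+\epsilon_1)-E\psi(u+\epsilon_0)&=\omega\psi(u)+2\eta s\psi'(u)+\tfrac12(E\epsilon_1^2-E\epsilon_0^2)\psi''(u)+O(\eta^{3/2})\\&\ge2\eta(s-\sin\theta')\cos\theta'-O(\eta^{3/2}).\end{aligned}$$
This is positive for small $\eta$. ∎

A *latent type model* specifies, measurably in $x$, two laws $\Lambda_0^x,\Lambda_1^x$ on a Euclidean space of types, with $e^{-\eta}\le d\Lambda_1^x/d\Lambda_0^x\le e^\eta$. Each type carries baselines $\mu_t\in[-B,B]$ and two $\sigma$-sub-Gaussian noise laws. The $L$-Lipschitz functions $\tau_t$ do not depend on the type. Observations are independent: $X$ is uniform, $Z$ given $X$ is Bernoulli with mean $\widehat\pi(X)$, the type has law $\Lambda_Z^X$, and $Y=\mu_t+Z\tau_t(X)+\epsilon(Z)$. The next lemma uses the random partition device of Robins & Ritov (1997).

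**Lemma 8.** *In a latent type model, the law of finitely many observations $(Y,X,Z)$ is a total variation limit of mixtures of laws that satisfy Assumptions 1 and 2 in the independent case, with the same $\tau_t$. Any bound on the probability of an event in these observations that holds under all such laws therefore holds in the latent type model.*

*Proof.* By Bayes' rule, we may first draw the type from $\widehat\pi(x)\Lambda_1^x+\{1-\widehat\pi(x)\}\Lambda_0^x$, and then draw $Z$ with log-odds $\mathrm{logit}\,\widehat\pi(x)+\log(d\Lambda_1^x/d\Lambda_0^x)$. Write the type as $G(x,W)$, with $G$ measurable and $W$ uniform on $[0,1]$.

Cut $[0,1]^d$ into $J$ cells of equal volume, and draw independent uniforms $W_1,\dots,W_J$ once. Give each $x$ in cell $l$ the type $G(x,W_l)$. Conditionally on the $W_l$, the type is a fixed function of $x$, so Assumptions 1 and 2 hold. This mixture can be coupled with the latent type model so that $N$ observations agree unless two covariates share a cell. That event has probability at most $N^2/J$. Let $J\to\infty$. ∎

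**Lemma 9.** ***(a.)*** *If $r<\sigma\sqrt{2\eta}$, then $K(r)=\infty$ for all large $B$.*

***(b.)*** *If $0<\lambda<\lambda_*$ and $\sigma\sqrt{2\eta}\le r<b(\lambda)$, then $K(r)\ge ce^{\lambda B}$ for all large $B$, where $c>0$ does not depend on $B$.*

***(c.)*** *Fix an acute angle $\theta$ and $0<s<\sin\theta$. If $\sigma^2=2\eta$ and $B=\ell_\theta$, then $K(2\eta s)=\infty$ for all small $\eta$.*

*Proof.* Consider a time-homogeneous $r$-walk with transition operator $\mathsf P$. Let $\phi\ge0$ be bounded, with $e^\eta\mathsf P\phi\ge\phi$ on $(0,\ell]$. This needs checking only where $\phi>0$. Then $e^{\eta(j\wedge T)}\phi(V_{j\wedge T})$ is a submartingale. If $Ee^{\eta T}<\infty$, dominated convergence gives
$$\phi(v_0)\le Ee^{\eta T}\cdot\sup_{y\le0}\phi(y).\tag{13}$$
In particular, $Ee^{\eta T}=\infty$ if $\phi(v_0)>0$ and $\phi$ vanishes on $(-\infty,0]$.

For **(a.)** and **(b.)**, let $G\sim N(0,\sigma^2)$, with density $\varphi_\sigma$. At states below a level $\ell_0$ use the increment $\xi=G1\{|G|\le A_0\}$, and elsewhere use $\xi=0$. The increment is symmetric, and $Ee^{t\xi}=E\cosh(t\xi)\le E\cosh(tG)$ shows that it is $\sigma$-sub-Gaussian. Started in $(0,\ell_0)$, the process stays in $[-A_0-r,\ell_0+A_0]$. It is thus an $r$-walk when $B\ge\ell_0+2A_0+r$.

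**(a.)** Let $\ell_0$ be the first positive zero of $\sin(\vartheta y)$, for some $\vartheta>0$. Put $\phi(y)=e^{ry/\sigma^2}\sin(\vartheta y)1\{0<y<\ell_0\}$. Suppose that $A_1=A_0-r\in(0,\ell_0]$. On $[-A_1,A_1]$, the law of the step $\xi-r$ dominates the measure with density
$$\varphi_\sigma(x+r)=e^{-rx/\sigma^2-r^2/(2\sigma^2)}\varphi_\sigma(x).$$
Also $\phi(y)\ge e^{ry/\sigma^2}\sin(\vartheta y)$ on $[-\ell_0,2\ell_0]$. By the addition formula for the sine, for $0<y<\ell_0$,
$$e^\eta\mathsf P\phi(y)\ge\phi(y)\,e^{\eta-r^2/(2\sigma^2)}\int_{-A_1}^{A_1}\cos(\vartheta x)\varphi_\sigma(x)\,dx .$$
Since $\eta>r^2/(2\sigma^2)$, the factor multiplying $\phi(y)$ exceeds one if we take $A_1$ large and then $\vartheta$ small. Apply (13).

**(b.)** As $A_0\to\infty$, we have $e^{\eta-\lambda r}Ee^{\lambda\xi}\to e^{\lambda\{b(\lambda)-r\}}>1$. Fix $A_0$ for which this quantity is at least one. On the other hand, $e^{\eta-\lambda_*r}Ee^{\lambda_*\xi}\le e^{\lambda_*\{b(\lambda_*)-r\}}\le1$. The function
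$$\phi(y)=\big\{e^{\lambda y}-e^{\lambda\ell_0+\lambda_*(y-\ell_0)}\big\}_+$$
is positive exactly when $y<\ell_0$. It dominates the expression in braces, so the two bounds give $e^\eta\mathsf P\phi\ge\phi$ on $(0,\ell_0)$. Moreover $\phi\le1$ on $(-\infty,0]$. Take $\ell_0=B-2A_0-r$ and $v_0=\ell_0-1$. Then (13) gives $Ee^{\eta T}\ge(e^{-\lambda}-e^{-\lambda_*})e^{\lambda\ell_0}$.

**(c.)** Choose an acute $\theta'<\theta$ with $\sin\theta'>s$. Put $f=f_{\theta'}$, $\ell=\ell_{\theta'}<B$ and $r=2\eta s$. At a state $y\in(0,\ell]$, let $\xi=\pm v(y)$ with equal probabilities, where $v(y)=\min\{\sigma,\ell-y+r\}$. The process stays in $[-\sigma-r,\ell]$, so it is an $r$-walk for small $\eta$.

Let $\phi=f1_{(0,\ell]}$. For small $\eta$, we have $f\le0$ on $[-\sigma-r,0]$, so $\phi\ge f$ on the state space. If $v(y)<\sigma$, then $\ell-y<\sigma$, and $f''(\ell)=0$ gives $f''(y)=O(\sqrt\eta)$. In all cases, therefore, $v(y)^2f''(y)/2=\eta f''(y)+O(\eta^{3/2})$. Taylor expansion and (7) give, uniformly on $(0,\ell]$,
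$$e^\eta\mathsf P\phi-\phi\ge\eta(f-2sf'+f'')-O(\eta^{3/2})\ge2\eta(\sin\theta'-s)\cos\theta'-O(\eta^{3/2}).$$
This is positive for small $\eta$. Apply (13) with $v_0=\ell$. ∎

**Lemma 10.** *Let $0\le s\le\kappa\le B/8$. There are densities $p_0,p_1$ on $[-B/2,B/2]$ with $e^{-\eta}p_0\le p_1\le e^\eta p_0$, equal when $s=0$, such that $q_z=p_z(\cdot-zs)$ and $\bar q=(q_0+q_1)/2$ satisfy*
$$\mathrm{KL}(q_z\|\bar q)\le448(\kappa/B)^2e^{-\eta B/(16\kappa)},\qquad z\in\{0,1\}.$$

*Proof.* Let $\chi$ equal one on $[-B/4,B/4]$, vanish outside $[-B/2,B/2]$, and be linear in between. With $\lambda=\eta/(2\kappa)$, take $p_z(u)\propto e^{-\lambda|u+zs|}\chi^2(u)$. The unnormalised densities, and hence the normalising constants, differ by a factor of at most $e^{\lambda s}\le e^{\eta/2}$. This proves the ratio bound.

Next, $q_z(y)\propto e^{-\lambda|y|}\chi^2(y-zs)$. The difference $|\chi(y)-\chi(y-s)|$ is at most $4\kappa/B$, and it vanishes unless $B/8\le|y|\le B$. Apply the inequality $\big\|f/\|f\|_2-g/\|g\|_2\big\|_2\le2\|f-g\|_2/\|f\|_2$ to the square roots of the unnormalised densities. It gives
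$$\int(\sqrt{q_1}-\sqrt{q_0})^2\le4\Big(\frac{4\kappa}B\Big)^2\frac{\int_{B/8}^Be^{-\lambda y}\,dy}{\int_0^{B/8}e^{-\lambda y}\,dy}\le448\Big(\frac\kappa B\Big)^2e^{-\lambda B/8}.$$
Finally, bounding the Kullback–Leibler divergence by the chi-squared divergence,
$$\mathrm{KL}(q_z\|\bar q)\le\int\frac{(q_1-q_0)^2}{2(q_0+q_1)}\le\int(\sqrt{q_1}-\sqrt{q_0})^2 .\qquad∎$$
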